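\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Beh}{\mathscr{B}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}

\title{Secure Reconstruction of Noiseless Data:\\ A Proof by One Dimension Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the recovery of a trajectory of an unknown linear time-invariant system from noiseless data in which at most $k$ entries have been falsified. The system is known only through the Hankel matrix of an attack-free record that satisfies the generalized persistency of excitation condition. Yan, Markovsky, and Lygeros proved that a brute force search returns the true trajectory if every critical row set of this matrix has more than $2k$ rows. We give a short, self-contained proof of their theorem under the same hypotheses. One dimension count shows that a trajectory is determined by the entries that are neither attacked nor discarded. The fundamental lemma and the null spaces of the Hankel matrix are not needed. The same count handles $k$ attacked channels, provided that deleting any $2k$ channels preserves the rank.
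\end{abstract}

\section{Introduction}
A cyber-physical system acts on data that reach it through a network, and an adversary with access to the network can replace some of these data by arbitrary values. It is therefore important to know when the remaining data determine what really happened.

For a known model, the answer comes from coding theory. Two words that each lie within $k$ symbols of a received word differ in at most $2k$ symbols, so a code of minimum distance $2k+1$ corrects $k$ errors \cite{hamming}. This principle has been used for real-valued codes \cite{candes} and for secure state estimation \cite[Proposition~2]{fawzi}. Chong and Kuijper apply it directly to the trajectories of an autonomous system \cite[Theorem~3.2]{chong}. Lee, Shim, and Eun express it through the column rank of a coding matrix from which blocks of rows have been deleted \cite[Propositions~1 and~2]{lee}. In power networks, sets of measurements whose loss lowers the rank are studied as critical tuples \cite{sou}.

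For an unknown model, recorded data can take the place of the system matrices. The usual tool is the fundamental lemma \cite{willems}, or its generalization by Markovsky and D\"orfler \cite[Corollary~21]{ident}. The latter concerns a system with $m$ inputs and order $n$, and a length $L$ no smaller than its lag. It states that a Hankel matrix of data with $L$ block rows spans all trajectories of length $L$ if and only if its rank is $mL+n$. This representation is used in \cite{interp} to recover missing entries whose positions are known.

Yan, Markovsky, and Lygeros \cite{yan} treat falsified entries whose positions are unknown. Their main result, \cite[Theorem~1]{yan}, guarantees exact recovery from noiseless data under the above rank condition and a condition on the critical row sets of the Hankel matrix. Their proof studies the coefficient vectors that combine the columns of this matrix. The generalized fundamental lemma supplies such a vector for the true trajectory, and a comparison of null spaces and solution sets deals with its non-uniqueness.

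Here we argue on the trajectories themselves, so that neither the existence nor the non-uniqueness of coefficients has to be considered. We make two contributions.

1) We prove \cite[Theorem~1]{yan}, with unchanged hypotheses and conclusion, by one application of the rank--nullity theorem. None of the results cited above is assumed.

2) The same argument proves the channel version \cite[Theorem~2]{yan}, under the condition that deleting any $2k$ channels preserves the rank. This is how the condition is explained and used in \cite{yan}. An example shows that the weaker reading allowed by the displayed formula in \cite[Definition~3]{yan} is not sufficient.

The ingredients are known. The count of $2k$ positions is classical, the comparison of a Hankel rank with the dimension of the trajectory space is the idea behind \cite{ident}, and rank conditions on the retained rows appear in \cite{interp}. The simplification comes from making this comparison only once, after the suspect rows have been deleted. The convex relaxations in \cite[Section~V]{yan} are separate results and are not treated here.

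Section~\ref{sec:pre} fixes the notation. Sections~\ref{sec:entry} and~\ref{sec:channel} deal with attacks on entries and on channels. Section~\ref{sec:ex} gives the example and compares the proof with earlier ones, and Section~\ref{sec:con} closes the paper.

\section{Preliminaries}\label{sec:pre}
Write $[N]\triangleq\{1,\ldots,N\}$. For a vector $v$, a matrix $M$, and an index set $\cI$, the symbols $v|_{\cI}$ and $M|_{\cI}$ denote the entries of $v$ and the rows of $M$ indexed by $\cI$.

As in \cite{yan}, let $\Beh\subseteq(\R^q)^{\mathbb N}$ be the set of trajectories of a discrete-time linear time-invariant system with $q$ variables, $m$ inputs, and order $n$. Thus, up to a fixed permutation of the variables, $\Beh$ consists of the pairs $(u,y)$ generated by some unknown equations
\begin{align*}
x(t+1)&=Ax(t)+Bu(t),\\
y(t)&=Cx(t)+Du(t),
\end{align*}
with $x(t)\in\R^n$ and $u(t)\in\R^m$. Controllability is not assumed.

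Stacking the first $L$ samples of each trajectory gives a subspace $\Beh|_L\subseteq\R^{qL}$. These samples depend linearly on $x(1),u(1),\ldots,u(L)$, so
\begin{equation}\label{eq:dim}
\dim\Beh|_L\le mL+n.
\end{equation}

\section{Entry-Attacked Scenario}\label{sec:entry}
All data in this paper are noiseless. Let $w_d\in\Beh|_T$ be an attack-free record, let $1\le L\le T$, and form the Hankel matrix
\[
\HH\triangleq\begin{bmatrix}
w_d(1)&\cdots&w_d(T-L+1)\\
\vdots&&\vdots\\
w_d(L)&\cdots&w_d(T)
\end{bmatrix}.
\]
Its columns lie in $\Beh|_L$ by time invariance, and so does every combination $\HH g$. The \emph{generalized persistency of excitation condition} is
\begin{equation}\label{eq:pe}
\rank\HH=mL+n.
\end{equation}

\subsection{Entry-attacked model}
The true trajectory is $\bar w\in\Beh|_L$. The received vector $w\in\R^{qL}$ equals $\bar w$ outside an unknown set $\cC\subseteq[qL]$ of malicious entries, and is arbitrary on $\cC$. A bound $k$ with $|\cC|\le k\le qL$ is given.

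\subsection{A brute force algorithm}
Algorithm~\ref{alg:one}, taken from \cite{yan}, tries each way of discarding $k$ entries until the rest can be fitted exactly. The order of the search and the choice of $g$ are arbitrary.

\begin{algorithm}
\caption{Brute force reconstruction \cite[Algorithm~1]{yan}.}\label{alg:one}
\begin{algorithmic}
\REQUIRE $\HH$, $w$, and $k$
\FOR{each $\cI\subseteq[qL]$ with $|\cI|=qL-k$}
\IF{$\HH|_{\cI}\,g=w|_{\cI}$ has a solution $g$}
\STATE Output $\tilde w=\HH g$ and stop.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Performance analysis}
We first recall \cite[Definition~1 and Condition~1]{yan}.

\begin{definition}[Critical row set]
A set $\cS\subseteq[qL]$ is a \emph{critical row set} of $\HH$ if $\rank\HH|_{[qL]\setminus\cS}=\rank\HH-1$.
\end{definition}

\begin{condition}\label{con:one}
Every critical row set of $\HH$ has at least $2k+1$ elements.
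\end{condition}

We can now state and prove the main theorem.

\begin{theorem}[{\cite[Theorem~1]{yan}}]\label{thm:one}
Assume \eqref{eq:pe} and Condition~\ref{con:one}. If at most $k$ entries are malicious, then any output $\tilde w$ of Algorithm~\ref{alg:one} equals $\bar w$.
\end{theorem}

\begin{proof}
Let $\cI$ be the set at which the algorithm stops, and put $\cJ\triangleq\cI\setminus\cC$. At most $2k$ rows of $\HH$ lie outside $\cJ$. Delete them one at a time. Each deletion lowers the rank by at most one, so a first drop would give a critical row set with at most $2k$ elements. Hence the rank never drops, and \eqref{eq:pe} and \eqref{eq:dim} give
\begin{equation}\label{eq:count}
\rank\HH|_{\cJ}=mL+n\ge\dim\Beh|_L.
\end{equation}

The image of the linear map $v\mapsto v|_{\cJ}$ on $\Beh|_L$ contains the columns of $\HH|_{\cJ}$. By \eqref{eq:count}, the rank of this map is at least the dimension of its domain, so the map is injective. It sends both trajectories $\tilde w$ and $\bar w$ to $w|_{\cJ}$, and therefore $\tilde w=\bar w$.
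\end{proof}

\begin{remark}
The same count shows that, under these hypotheses, there is always an output. Choose $\cI$ of size $qL-k$ disjoint from $\cC$. The derivation of \eqref{eq:count} applies with $\cJ=\cI$. The image of $v\mapsto v|_{\cI}$ on $\Beh|_L$ then has dimension at most $\rank\HH|_{\cI}$, so the columns of $\HH|_{\cI}$ span it. This image contains $\bar w|_{\cI}=w|_{\cI}$, and hence $\cI$ passes the test.
\end{remark}

Condition~\ref{con:one} is tight \cite[Proposition~1]{yan}. For completeness, we derive this by the standard splitting argument, as used in \cite[Proposition~2]{fawzi}.

\begin{proposition}\label{prop:one}
If Condition~\ref{con:one} fails, then two distinct trajectories can produce the same $w$ under attacks on at most $k$ entries. Algorithm~\ref{alg:one} has an output for this $w$, and the output is wrong for at least one of the two.
\end{proposition}

\begin{proof}
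Take a critical row set $\cS$ with $|\cS|\le2k$. Since deleting $\cS$ lowers the rank, some nonzero trajectory $e=\HH g$ vanishes outside $\cS$. Split $\cS$ into disjoint sets $\cS_1,\cS_2$ of size at most $k$. Let $w$ equal $e$ on $\cS_1$ and zero elsewhere. Then $w$ differs from the trajectory $0$ only in $\cS_1$, and from $e$ only in $\cS_2$. The algorithm has an output because any candidate $\cI$ disjoint from $\cS_1$ has $w|_{\cI}=0$. This output cannot equal both $0$ and $e$.
\end{proof}

\section{Channel-Attacked Scenario}\label{sec:channel}
Channel $i\in[q]$ consists of the entries $i,i+q,\ldots,i+(L-1)q$. Now let $k\le q$, and suppose that $w$ equals $\bar w$ outside a fixed but unknown set of at most $k$ malicious channels.

\subsection{A brute force algorithm}
The \emph{channel search} \cite[Algorithm~2]{yan} is Algorithm~\ref{alg:one} with $\cI$ ranging over the unions of $q-k$ channels.

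\subsection{Performance analysis}
We state \cite[Condition~2]{yan} in the form in which it is explained in the text after it and used in the proof there. Section~\ref{sec:example} shows why this form matters.

\begin{condition}\label{con:two}
Deleting the rows of any $2k$ or fewer channels leaves the rank of $\HH$ unchanged.
\end{condition}

\begin{theorem}[{\cite[Theorem~2]{yan}}]\label{thm:two}
Assume \eqref{eq:pe} and Condition~\ref{con:two}. If at most $k$ channels are malicious, then any output $\tilde w$ of the channel search equals $\bar w$.
\end{theorem}

\begin{proof}
Let $\cJ$ be the union of the channels that are neither discarded nor malicious. It omits at most $2k$ channels, so Condition~\ref{con:two}, \eqref{eq:pe}, and \eqref{eq:dim} give \eqref{eq:count}. As before, $v\mapsto v|_{\cJ}$ is injective on $\Beh|_L$, and $\tilde w|_{\cJ}=w|_{\cJ}=\bar w|_{\cJ}$.
\end{proof}

This condition is also tight \cite[Proposition~2]{yan}.

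\begin{proposition}
If Condition~\ref{con:two} fails, then two distinct trajectories can produce the same $w$ under attacks on at most $k$ channels. The channel search has an output for this $w$, and the output is wrong for at least one of the two.
\end{proposition}

\begin{proof}
Let $\cS$ be a union of at most $2k$ channels whose deletion lowers the rank. Split it into disjoint sets $\cS_1,\cS_2$, each a union of at most $k$ channels. The proof of Proposition~\ref{prop:one} applies to these sets without change.
\end{proof}

\section{Example and Comparison}\label{sec:ex}

\subsection{An example on the channel condition}\label{sec:example}
The displayed formula in \cite[Definition~3]{yan} calls a set of channels critical if its deletion lowers the rank by \emph{exactly} one. Unlike a row, a single channel can lower the rank by more than one. Requiring every such critical set to have at least $2k+1$ channels is therefore weaker than Condition~\ref{con:two}, and it does not ensure recovery.

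To see this, let $q=4$, and let the trajectories be $t\mapsto(u(t),c,c,c)$ with $u$ free and $c$ constant. Then $m=n=1$. Take $k=1$, $L=2$, and the record of length $T=4$ with $c=1$ and $u=(0,1,0,0)$. The two rows of $\HH$ in channel~1 are $(0,1,0)$ and $(1,0,0)$, and the other six rows equal $(1,1,1)$. Thus $\rank\HH=3$, and \eqref{eq:pe} holds.

Deleting a set of channels that contains channel~1 lowers the rank by at least two. Deleting a proper subset of $\{2,3,4\}$ does not lower it. The only set that lowers it by exactly one is $\{2,3,4\}$, which has $2k+1$ elements. The weaker requirement is thus met. Yet an attack on channel~1 can overwrite $u$ with zeros, after which no algorithm can determine $u$.

\subsection{Comparison to other proofs}
The proof in \cite{yan} also begins with $\rank\HH|_{\cJ}=\rank\HH$. It continues in four steps:
\begin{enumerate}
\item It identifies the null spaces of $\HH$, $\HH|_{\cI}$, and $\HH|_{\cJ}$.
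\item It identifies the solution sets of $\HH|_{\cI}\,g=w|_{\cI}$ and $\HH|_{\cJ}\,g=w|_{\cJ}$.
\item It shows that all these solutions give the same output.
\item It invokes \cite[Corollary~21]{ident} to write $\bar w=\HH\bar g$, and checks that $\bar g$ is one of the solutions.
\end{enumerate}
The elementary bound \eqref{eq:dim} and the three sentences after \eqref{eq:count} replace all four steps, including the cited corollary.

The model-based proofs are short, but they start from different hypotheses. In \cite[Proposition~2]{fawzi} and \cite[Theorem~3.2]{chong}, recovery is deduced from a bound on the minimum distance, which here would still have to be derived from the data. In \cite[Propositions~1 and~2]{lee}, the true signal is assumed to lie in the image of a matrix of full column rank.

Adapting these proofs gives the shortest alternative that we know. One first shows that the columns of $\HH$ span $\Beh|_L$, which yields $\bar g$. One then shows that $\HH|_{\cJ}$ and $\HH$ have the same null space, and applies this to $g-\bar g$. This avoids steps 2 and~3 but keeps steps 1 and~4, each of which needs its own dimension argument. The proof of Theorem~\ref{thm:one} establishes neither intermediate statement and uses a single dimension argument.

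\section{Conclusion}\label{sec:con}
For noiseless data satisfying the generalized persistency of excitation condition, the recovery theorems of \cite{yan} for the brute force searches reduce to one inequality. Under Condition~\ref{con:one} for entries, or Condition~\ref{con:two} for channels, the rows that are neither attacked nor discarded have rank at least the dimension of the trajectory space. The corresponding entries therefore determine the trajectory.

\end{document}
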